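\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\solve}{\mathtt{SOLVE}}
\newcommand{\forward}{\mathtt{FORWARD}}
\newcommand{\backward}{\mathtt{BACKWARD}}
\newcommand{\fedmean}{\mathtt{FEDMEAN}}

\begin{document}

\begin{center}
{\Large A Phase Transition in Adaptive Private Mean Estimation\\ at $d$ Records per Site}\\[.4cm]
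{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Each of $m$ sites holds $k$ records from a $d$-variate Gaussian with unknown, ill-conditioned covariance $\Sigma$, and all communication must be $(\eps,\delta)$-differentially private. We determine, for every $k$ and up to polylogarithmic factors, the number of sites needed to estimate the mean in the norm $\norm{\cdot}_\Sigma$. Not knowing $\Sigma$ costs an additional $d^2(d-k)_+/(k\eps)^2$ sites. Adaptivity is therefore free when $k\ge d$, is as expensive as learning the covariance when $k\le 0.99d$, and has a price that vanishes linearly in between. The upper bound comes from a protocol based on semidefinite programming, which privatizes least-squares fits that have almost as many parameters as observations. The lower bound allows arbitrary interaction; in the window $0.99d<k<d$ it assumes $\eps\le 1/\log d$.
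\end{abstract}

\section{Introduction}

The accuracy of the sample mean does not depend on how the observations are divided among those who hold them. The accuracy of a private mean that adapts to an unknown covariance does, and this paper determines how.

Suppose that $m$ sites each hold $k$ independent draws from $\normal(\mu,\Sigma)$ on $\R^d$, and write $n=mk$. The sites may talk for as many rounds as they like, but the transcript must be $(\eps,\delta)$-differentially private with respect to each record. They want an estimate with $\norm{\widehat\mu-\mu}_\Sigma\le\alpha$, where $\norm{v}_\Sigma^2=v^T\Sigma^{-1}v$, knowing only that $\norm{\mu}\le1$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. For $\kappa\ge d^2$, $\eps\le1/\log d$ and polynomially small $\delta$, we show that the number of sites that is necessary and sufficient is, up to factors polylogarithmic in $nd\kappa/\delta$,
\begin{equation}\label{eq:main}
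m^\star=\frac{d}{k\alpha^2}+\frac{d^2}{k^2\eps^2\alpha^2}+\frac{d^2\,(d-k)_+}{k^2\eps^2}.
\end{equation}
The same holds for all $\eps\le1$ if $k\le0.99d$ or $k\ge d$.

The first two terms of~\eqref{eq:main} are needed even when $\Sigma$ is known, so the third is the price of adaptivity. Duchi, Haque and Kuditipudi~\cite{DHK}, and independently Brown, Hopkins and Smith~\cite{BHS}, showed that for a single efficient curator this price is only logarithmic. Their estimators use the sample covariance internally and never release it. Equation~\eqref{eq:main} says how much data must sit in one place for this to work. Take $\alpha$ constant and $\eps=1/\log d$, and ignore logarithms. With known covariance, a constant number of sites is enough as soon as $k\ge d/2$. With unknown covariance, one needs $d$ sites at $k=0.99d$, $\sqrt d$ sites at $k=d-\sqrt d$, and a constant number at $k=d$. Enlarging each site by one percent thus lowers the total sample size from $d^2$ to $d$.

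The formula has a simple reading. A site can solve a linear system in about $k$ unknowns on its own data, however ill-conditioned that system is, and so the sites can treat about $k$ coordinates without publishing their covariance. For each of the other $d-k$ coordinates they publish a regression on the earlier ones, at a cost of $d^2/(k\eps)^2$ sites.

Each direction needs a new tool. Near $k=d$ every record has leverage close to one, so pruning records of high leverage is not an option. We instead search, by semidefinite programming, for a part of the \emph{residual} projection in which the records are nearly orthogonal. Such a certificate survives the replacement of any record through a Schur complement. For the lower bound, we show that a private site with $k<d$ records behaves almost the same if its records are forced into a random hyperplane. The transcript then carries little information about how the last coordinates depend on the normal direction, while an accurate estimate must carry about $d-k$ bits of it.

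\subsection{Related work}

Brown, Gaboardi, Smith, Ullman and Zakynthinou~\cite{BGSUZ} first estimated the mean in Mahalanobis norm from nearly linearly many samples, and~\cite{DHK,BHS} did so in polynomial time. Their stable estimators, and the extension to least squares in~\cite{ISSP}, require leverages that are small relative to the privacy parameters. The closest lower bound is that of Gaucher, Linder, Smith, Ullman and Zakynthinou~\cite{GLSUZ}. They show that when $\Sigma$ may be singular, a single curator with at most $d-2$ records attains finite Mahalanobis error with probability at most $n\delta$. That result concerns the total sample size. In our setting the total can far exceed $d$, and the sites can pool what they learn.

Record-level privacy across sites is studied in~\cite{LR,LTFY,CCV}, and $k=1$ is the local model~\cite{DJW,DR}. Rates like the first two terms of~\eqref{eq:main} are familiar from this literature, and we derive them by the usual Fisher information argument~\cite{BCO,CCV}. Chen, Li, Rakhlin and Simchi-Levi~\cite{CLRS} characterize locally private regression under general designs up to factors polynomial in $d$. We know of no earlier result that identifies a transition in the number of records per site.

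We borrow several ideas. The last stage of our protocol is the recursive preconditioning of~\cite{KLSU,BDKU}. Scores obtained from a nested family of convex programs appear in~\cite{KMV,HKMN}, and the way we turn interlacing values into a score follows the inverse sensitivity and shifted inverse mechanisms~\cite{AD,FDY}. The lower bound uses Klartag and Regev's harmonic analysis of sampling by a random hyperplane~\cite{KR}, the H\"older argument for group privacy~\cite{Mironov,BS}, and the product form of transcripts from communication complexity~\cite{BGMNW}. Conditioning on a random projection of the parameter is also used, for memory lower bounds in regression, in~\cite{OAI}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} presents the protocol $\fedmean$, and Sections~\ref{sec:privacy} and~\ref{sec:accuracy} establish its privacy and accuracy. Section~\ref{sec:lower} gives the lower bound. Sections~\ref{sec:acc-proofs} and~\ref{sec:lower-proofs} contain the deferred proofs.

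\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $c,C$ for positive constants that may change from line to line. For $\kappa\ge1$, the class $\mathcal G_\kappa$ consists of the laws $\normal(\mu,\Sigma)$ with $\norm{\mu}\le1$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. We write a record as
\[
Z=\mu+LG,\qquad G\sim\normal(0,I),
\]
where $L$ is the lower triangular Cholesky factor of $\Sigma$. Its diagonal entries $s_l=L_{ll}$ lie in $[\kappa^{-1/2},1]$. If $z=\mu+L\zeta$, then $\norm{z-\mu}_\Sigma=\norm{\zeta}$, and $z_{\le l}$ determines $\zeta_{\le l}$.

Throughout, $\alpha,\eps\in(0,1]$. We set $\Lambda=C_0\log(2nd\kappa/\delta)$ for a large universal constant $C_0$; no other constant depends on $C_0$. An event is \emph{likely} if it fails with probability at most $(nd\Lambda)^Ce^{-\Lambda}$. An intersection of polynomially many (in $nd\Lambda$) likely events is likely, and for large $C_0$ a likely event has probability at least $2/3$. We use standard concentration for Gaussian vectors, Gaussian matrices and the sphere~\cite{Vershynin} without comment.

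\subsection{Protocols and privacy}

In a \emph{protocol} the sites write on a public blackboard, in any order and any number of times. A message depends on the board, on public randomness, and on its sender's data and private randomness. We assume messages have densities with respect to fixed reference measures, as bit strings and vectors with additive Gaussian noise do. If $Z^{(j)}$ is the data of site $j$, the transcript $T$ then has a density
\begin{equation}\label{eq:product}
\prod_{j=1}^m f_j(t,Z^{(j)}).
\end{equation}
This product form is all the lower bound uses. The protocol is \emph{$(\eps,\delta)$-private} if changing one record changes the probability of any event for $T$ by at most a factor $e^\eps$ and an additive $\delta$. It is \emph{$\alpha$-accurate} on $\mathcal G_\kappa$ if its output $\widehat\mu(T)$ satisfies $\norm{\widehat\mu-\mu}_\Sigma\le\alpha$ with probability at least $2/3$ under each law in $\mathcal G_\kappa$.

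\begin{lemma}[Gaussian composition~\cite{BS}]\label{lem:zcdp}
Suppose that adaptively chosen statistics of Euclidean sensitivity $\Delta_i$ are released with independent $\normal(0,\sigma_i^2I)$ noise, and let $\rho=\sum_i\Delta_i^2/(2\sigma_i^2)$. The release is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private.
\end{lemma}

We call $\rho$ the \emph{cost}. A cost of $\eps^2/\Lambda$ per site gives $(\eps,\delta)$-privacy.

\section{Algorithms}\label{sec:alg}

The protocol estimates the first $q$ coordinates one at a time, each by a least-squares prediction from the coordinates already released. It then builds an approximate whitening map for the remaining $p=d-q$ coordinates and averages them. The parameters are
\[
J=\lceil\Lambda^3\rceil,\qquad b=\min\{k,d+J\},\qquad q=\big(b-\max\{J,d-k\}\big)_+,\qquad \nu_l=b-l .
\]
If $k\ge d+J$ then $p=0$. In all cases
\begin{equation}\label{eq:p}
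p\le2\max\{J,d-k\},\qquad\text{and}\qquad \nu_l\ge\max\{J,d-k\}\quad\text{for }1\le l\le q .
\end{equation}
Each site cuts its data into $\lfloor k/b\rfloor$ \emph{blocks} of $b$ records. An \emph{$\alpha$-group} is a set of
\[
m(\alpha)=\Big\lceil\Lambda^{22}\Big(\frac{d}{k\alpha^2}+\frac{d^2}{k^2\eps^2\alpha^2}\Big)\Big\rceil
\]
sites that have not been used before.

\subsection{A stable score for partial correlation}

A \emph{feature} is a public affine function of a record. Within a block, we identify a feature with the vector of its values in $\R^b$; the constant feature is $\one$. Let $U\subset\R^b$ be the span of some features, and let $P$ be the orthogonal projection onto $U^\perp$. The residual sum of squares $\norm{Pw}^2$ of a feature $w$ has unbounded sensitivity, so we replace it with the following relaxation.

Let $h\ge2$ be an integer and let $e_1,\dots,e_b$ be the standard basis. Define $V_h(w)$ to be the maximum of $w^TBw$ over symmetric matrices $B$ such that
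\begin{equation}\label{eq:sdp}
0\preceq B\preceq I,\qquad BU=0,\qquad (u^TBu')^2\le h^{-2}\,(u^TBu)\,(u'^TBu')
\end{equation}
for every two entries $u,u'$ of the list $(e_1,\dots,e_b,w)$. Each of the last constraints is a $2\times2$ linear matrix inequality, so this is a semidefinite program. Its feasible set is compact and contains $0$. Every feasible $B$ satisfies $B\preceq P$, and hence $V_h(w)=\norm{Pw}^2$ whenever $P$ is feasible.

Now fix features $a,y$, an integer $H\ge5$, and a dither $\xi$ uniform on $[0,1)$. Let $\mathcal L=\{2^i:i\in\mathbb Z,\ |i|\le10\Lambda\}$. Let $D(a,y)$ be the largest $h\in\{1,\dots,H\}$ such that
\begin{equation}\label{eq:score}
V_{2H+h}(a+\lambda y)\ \ge\ e^{3(h-\xi)/H^2}\,V_{2H-h}(a-\lambda y)\qquad\text{for some }\lambda\in\mathcal L,
\end{equation}
and let $D(a,y)=0$ if there is no such $h$. The \emph{score} of the block is
\[
\psi(a,y)=\frac{D(a,y)-D(a,-y)}{H}\in[-1,1].
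\]
On Gaussian data it behaves like a truncated multiple of the cosine between $Pa$ and $Py$.

\subsection{Estimating one coefficient}

The next procedure estimates the coefficient of $a$ in the regression of $y$ on $a$ and $U$. It is run by an $\alpha$-group, which holds $M$ blocks in total.

\medskip
\noindent\textbf{Algorithm 1: $\solve(U,a,y,\nu)$.}
\begin{enumerate}
\item Set $H=\lfloor\sqrt\nu/\Lambda\rfloor$. Start from the interval $[o,o+e^{2\Lambda}]$, with $o$ public and uniform on $[-e^{2\Lambda},0]$.
\item Repeat the following $\lceil8\Lambda\rceil$ times. Let $u$ be the midpoint of the interval. Each site adds up $\psi(a,y-ua)$ over its blocks, using fresh dithers, and publishes the sum plus $\normal\big(0,M^2\alpha^2/(\Lambda^{10}m(\alpha))\big)$ noise. Keep the right half of the interval if the published values have a positive total, and the left half otherwise.
\item Return the midpoint of the final interval.
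\end{enumerate}

We chain calls to $\solve$ in two ways. All calls in one chain use the same group and the same records.

\medskip
\noindent\textbf{Algorithm 2: $\forward$.} For $l=1,\dots,q$, set
\[
z_l=\solve\big(\spn\{Z_i-z_i\one:i<l\},\ \one,\ Z_l,\ \nu_l\big).
\]

\noindent\textbf{Algorithm 3: $\backward(y)$.} For $l=q,\dots,1$, set
\[
\widehat\theta_l=\solve\Big(\spn\{\one,Z_1,\dots,Z_{l-1}\},\ Z_l,\ y-\sum_{l<i\le q}\widehat\theta_iZ_i,\ \nu_l\Big).
\]

The first chain estimates $\mu_{\le q}$, and the second regresses the feature $y$ on $Z_{\le q}$. In both, each step takes the earlier outputs as given and compensates for their errors, so the condition number does not amplify those errors.

\subsection{The federated mean estimator}

\noindent\textbf{Algorithm 4: $\fedmean$.}
\begin{enumerate}
\item Run $\forward$ on an $\alpha$-group to get $z_{\le q}$. If $p=0$, return $z$.
\item Let $Y=Z_{>q}$, a vector of $p$ features. Repeat the following $\lceil\log\kappa\rceil+1$ times.
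\begin{enumerate}
\item For each $i\le p$, run $\backward(Y_i)$ on its own $1$-group. Collect the outputs as the rows of $\widehat\Theta$, and put $Y'=Y-\widehat\Theta(Z_{\le q}-z_{\le q})$.
\item Using $p$ further $1$-groups, compute private averages of $Y'$ and $Y'Y'^T$. Form from them the plug-in mean $\widehat a$ and the symmetrized plug-in covariance $\widehat C$.
\item Replace $Y$ by $(\widehat C+I/10)^{-1/2}(Y'-\widehat a)$. If $\widehat C+I/10\not\succ0$, stop and return $0$.
\end{enumerate}
\item Using an $\alpha$-group, compute a private average $\widehat y$ of $Y$. Return the unique $z$ that extends $z_{\le q}$ and satisfies $Y(z)=\widehat y$.
\end{enumerate}

In a \emph{private average}, each site clips the relevant vector ($Y'$ or $Y$) to norm $\Lambda\sqrt p$, sums the required statistic over its $k$ records, and adds Gaussian noise calibrated to cost $\eps^2/(2\Lambda)$.

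Apart from linear algebra, the protocol solves polynomially many (in $n$, $d$ and $\Lambda$) semidefinite programs of polynomial size. We treat these as solved exactly and do not analyze bit complexity.

\section{Privacy}\label{sec:privacy}

Privacy rests on the following interlacing property, which holds for all data.

\begin{lemma}[Stability]\label{lem:stable}
Let $V_h$ and $V_h'$ be computed from the same features on two blocks that differ in one record. Then $V'_{h-1}(w)\ge(1-h^{-2})V_h(w)$ for all $h\ge3$.
\end{lemma}

\begin{proof}
Suppose the blocks differ in record $i$, and let $B$ attain $V_h(w)$. Let $\Pi$ be the projection onto the orthogonal complement of $B^{1/2}e_i$, and put $B'=B^{1/2}\Pi B^{1/2}$. Then $0\preceq B'\preceq B$, $B'U=0$ and $B'e_i=0$. The two versions of any feature differ by a multiple of $e_i$. So $B'$ annihilates the new version of $U$ and acts in the same way on both versions of $w$.

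Put $\eta=1/h$. The last constraint in~\eqref{eq:sdp} says that the vectors $B^{1/2}u$, for $u$ in the list, have pairwise cosines at most $\eta$ in absolute value. The projection $\Pi$ sends the vector for $e_i$ to zero. It multiplies the squared norm of each other vector by at least $1-\eta^2$, and leaves the inner product of two of them at most $\eta+\eta^2$ times the product of their old norms. The new cosines are therefore at most $(\eta+\eta^2)/(1-\eta^2)=1/(h-1)$. Thus $B'$ is feasible for $V'_{h-1}(w)$, and $w^TB'w\ge(1-\eta^2)w^TBw$.
\end{proof}

\begin{theorem}\label{thm:privacy}
$\fedmean$ is $(\eps,\delta)$-private on all inputs.
\end{theorem}

\begin{proof}
Fix the dither, and suppose that~\eqref{eq:score} holds for a block at some $h\ge2$. Applying Lemma~\ref{lem:stable} in both directions to a neighboring block gives
\[
V'_{2H+h-1}(a+\lambda y)\ge(1-H^{-2})^2\,e^{3(h-\xi)/H^2}\,V'_{2H-h+1}(a-\lambda y).
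\]
Since $(1-H^{-2})^2\ge e^{-3/H^2}$, the neighbor satisfies~\eqref{eq:score} at $h-1$. So $D$ has sensitivity $1$, and a site's sum of scores has sensitivity $2/H\le4\Lambda/\sqrt\nu$.

One message in $\solve$ thus costs at most $8\Lambda^{12}m(\alpha)/(\nu M^2\alpha^2)$. We have
\begin{equation}\label{eq:M}
M\ge\frac{m(\alpha)k}{2b}\ge\frac{m(\alpha)k}{4Jd}\ge\frac{\Lambda^{10}}{\alpha^2}
\qquad\text{and}\qquad\sum_{l=1}^q\frac1{\nu_l}\le1+\log d .
\end{equation}
A whole chain therefore costs at most $C\Lambda^{20}d^2/(m(\alpha)k^2\alpha^2)\le\eps^2/\Lambda$. Each site takes part in one chain or in at most two private averages. The messages of other sites depend on its data only through the board, so Lemma~\ref{lem:zcdp} finishes the proof.
\end{proof}

\section{Accuracy analysis}\label{sec:accuracy}

\begin{theorem}\label{thm:upper}
For all $k,d,\kappa\ge1$, if $m\ge\Lambda^{30}m^\star$, then $\fedmean$ uses at most $m$ sites and is $\alpha$-accurate on $\mathcal G_\kappa$.
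\end{theorem}

We have not optimized the exponent. The proof uses two lemmas about the chains, which we prove in Section~\ref{sec:acc-proofs}.

\begin{lemma}[Forward chain]\label{lem:forward}
It is likely that the output of $\forward$ satisfies $\norm{\zeta_{\le q}}\le\alpha/4$.
\end{lemma}

\begin{lemma}[Backward chains]\label{lem:backward}
Let $Y=\E Y+FG_{\le q}+KG_{>q}$ be a fixed vector of $p$ features with $\cov(Y)\preceq I$ and $KK^T\succeq I/(2\kappa)$. After step 2(a), write $Y'=\E Y'+EG_{\le q}+KG_{>q}$. It is likely that $\opnorm{E}\le1/10$.
\end{lemma}

Here and below, moments of a feature refer to a fresh record.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $p=0$, we use $m(\alpha)\le m$ sites, and Lemma~\ref{lem:forward} gives the claim. Otherwise $k\le2Jd$, so that $m(\alpha)\le C\Lambda^{25}d^2/(k\eps\alpha)^2$. By~\eqref{eq:p}, the number of sites used is at most
\[
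2m(\alpha)+2p\,(\lceil\log\kappa\rceil+1)\,m(1)\le\Lambda^{30}m^\star .
\]

We claim it is likely that after $t$ rounds of step 2, in the notation of Lemma~\ref{lem:backward},
\begin{equation}\label{eq:invariant}
\norm{\E Y}\le1,\qquad\cov(Y)\preceq I,\qquad KK^T\succeq I/\kappa_t,
\end{equation}
where $\kappa_0=\kappa$ and $\kappa_{t+1}=1+0.16\kappa_t$. Note that $\kappa_t\le2\kappa$ for all $t$. The claim holds at $t=0$ because $(KK^T)^{-1}$ is then a principal block of $\Sigma^{-1}$.

Assume~\eqref{eq:invariant}. By Lemma~\ref{lem:backward}, $\cov(Y')\preceq KK^T+I/100$. Also $\E Y'=\E Y+(F-E)\zeta_{\le q}$ has norm at most $2$. In step 2(b) it is therefore likely that nothing is clipped, and that the sampling error and the noise have norms (operator norms, for matrices) at most
\[
C\sqrt{\frac{p+\Lambda}{p\,m(1)\,k}}\qquad\text{and}\qquad\frac{Cp^{3/2}\Lambda^3}{\eps k\sqrt{p\,m(1)}} .
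\]
Both are at most $C/\Lambda$. Hence $\norm{\widehat a-\E Y'}\le1/20$ and $\opnorm{\widehat C-\cov(Y')}\le1/20$, and so
\[
\cov(Y')+I/20\ \preceq\ \widehat C+I/10\ \preceq\ KK^T+0.16I\ \preceq\ \kappa_{t+1}KK^T .
\]
This gives~\eqref{eq:invariant} for $t+1$.

After the last round, $\kappa_t\le1.2+0.16^t\kappa\le2$. The same concentration bounds, now for an $\alpha$-group, make it likely that $\norm{\widehat y-\E Y}\le\alpha/10$. The output satisfies $F\zeta_{\le q}+K\zeta_{>q}=\widehat y-\E Y$. Thus $\norm{\zeta_{>q}}\le\sqrt2(\alpha/10+\alpha/4)$ and $\norm{\zeta}\le\alpha$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\Gamma\ge1$ there are $c,C>0$ such that the following holds. Let $k\le d-C$ and put $\ell=\log\frac{d}{d-k}$. Assume that $\eps\ell\le\Gamma$, $\kappa\ge d^2$, $\alpha\le1/10$ and $\delta\le(nd)^{-C}$. Then every $(\eps,\delta)$-private protocol that is $\alpha$-accurate on $\mathcal G_\kappa$ has
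\[
m\ \ge\ c\,\frac{d-k}{\eps^2\ell^2}\,\log\frac{e\kappa}{d^2}.
\]
\end{theorem}

The bound grows without limit in $\kappa$. Below the threshold, then, no number of sites gives a guarantee free of the condition number, such as the one in~\cite{DHK}.

The other two terms of~\eqref{eq:main} come from a standard argument, given in Appendix~\ref{app:known}.

\begin{proposition}\label{prop:known}
Let $d\ge C$, $\alpha\le1/10$ and $\delta\le(nd)^{-2}$. Every $(\eps,\delta)$-private protocol that is $\alpha$-accurate on $\mathcal G_1$ has $n\ge cd/\alpha^2$ and $mk^2\eps^2\ge cd^2/\alpha^2$.
\end{proposition}

Convexity in $k$ gives $\ell\le k\log d/(d-1)$. Combining the results so far yields~\eqref{eq:main}.

\begin{corollary}\label{cor:main}
Let $d\ge C$, $\kappa\ge d^2$, $\alpha\le1/10$ and $0<\delta\le(nd)^{-C}$. If $0.99d<k<d$, assume also that $\eps\le1/\log d$. An $(\eps,\delta)$-private protocol that is $\alpha$-accurate on $\mathcal G_\kappa$ exists if $m\ge\Lambda^{30}m^\star$, and does not exist if $m<c\,m^\star/\log^2d$.
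\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof may depend on $\Gamma$.

\paragraph{The hard family.}
Let $h=\lfloor(d-k)/2\rfloor$, $r=d-h$ and $\sigma=18/\sqrt\kappa\le1$. Let $A\in\R^{h\times r}$ have independent $\normal(0,1/d)$ entries. A record is
\[
Z=\tfrac16\,(x,\ Ax+\sigma g),\qquad x\sim\normal(2e_1,I_r),\quad g\sim\normal(0,I_h).
\]
With probability $1-e^{-cd}$ we have $\opnorm{A}\le2$. In that case the map $(x,y)\mapsto(x,Ax+y)$ and its inverse have norm at most $3$, so the law of $Z$ lies in $\mathcal G_\kappa$. Writing $6\widehat\mu=(\widehat x,\widehat y)$, we have
\[
\norm{\widehat\mu-\mu}_\Sigma^2=\norm{\widehat x-2e_1}^2+\sigma^{-2}\norm{\widehat y-A\widehat x}^2 .
\]
An accurate estimate has $\norm{\widehat x}\ge1$. Dividing by $\norm{\widehat x}$, we obtain from $T$ a unit vector $w$ and a vector $y$ such that $\norm{y-Aw}\le2/\sqrt\kappa$ with probability at least $0.6$.

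\paragraph{A hidden direction.}
Independently of everything else, draw $x_1,\dots,x_k$ from $\normal(2e_1,I_r)$, and then draw a uniform unit vector $v$ orthogonal to all of them. Let $Q_v$ be the conditional law of $(x_1,\dots,x_k)$ given $v$. It is supported on $(v^\perp)^k$.

An orthogonal change of variables shows that the $x_a$ span the same space as their sum together with $k-1$ independent $\normal(0,I_r)$ vectors. Hence, given $\bar x=k^{-1/2}\sum_ax_a\sim\normal(2\sqrt k e_1,I_r)$, the vector $v$ is uniform on the unit sphere of $\bar x^\perp$. Fix a unit vector $w$. With probability $1-e^{-cd}$, we have $\norm{\bar x}\le4\sqrt r$ and the part of $\bar x$ orthogonal to $w$ has norm at least $\sqrt{r/2}$. The projection of $w$ on $\bar x^\perp$ then has squared norm at least $1/32$. So $\langle v,w\rangle^2\ge c_1/d$ with probability at least $0.9$, for a universal $c_1>0$. Writing $\P$ for the law of $(A,T,v)$, we conclude that the event
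\[
\mathcal E=\big\{\norm{y-Aw}\le2/\sqrt\kappa,\ \ \langle v,w\rangle^2\ge c_1/d\big\}
\]
has $\P(\mathcal E)\ge1/2$.

Define a second law $\mathbb Q$ by keeping $(A,v)$ as before and letting each site independently draw its $k$ vectors $x$ from $Q_v$. Now $T$ depends on $A$ only through the restriction of $A$ to $v^\perp$. Given that restriction, $v$ and $T$, the vector $Av$ is still $\normal(0,I_h/d)$. A Gaussian vector with covariance $s^2I_h$ falls in a given ball of radius $\tau$ with probability at most $(e\tau^2/(hs^2))^{h/2}$. Since $h$ exceeds a large constant,
\begin{equation}\label{eq:smallball}
\mathbb Q(\mathcal E)\le\Big(\frac{4ed^2}{c_1h\kappa}\Big)^{h/2}\le\Big(\frac{d^2}{e\kappa}\Big)^{h/2}.
\end{equation}
It remains to show that $\mathbb Q(\mathcal E)\ge c\exp(-Cm\eps^2\ell^2)$.

\paragraph{The likelihood ratio.}
For fixed $(A,T)$, average $f_j(T,\cdot)$ over the noise vectors $g$, and normalize the result to have mean one. This gives a function $L_j(x_1,\dots,x_k)$. By~\eqref{eq:product}, the ratio of the densities of $\mathbb Q$ and $\P$ is $\prod_ju_j$, where $u_j=\int L_j\,dQ_v$. We control it with two lemmas, proved in Section~\ref{sec:lower-proofs}.

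Call a function of $x_1,\dots,x_k$ \emph{$\eps$-regular} if it is a product $\prod_{a\le k}R_a(x_1,\dots,x_a)$ with $R_a\in[e^{-\eps},e^\eps]$ and $\E[R_a\mid x_{<a}]=1$.

\begin{lemma}\label{lem:truncate}
There are $\eps$-regular functions $\widetilde L_j$, depending on $(A,T)$, with $\E|L_j-\widetilde L_j|\le4k\delta$. The expectation is over $(A,T)$ and the independent vectors $x_1,\dots,x_k$.
\end{lemma}

\begin{lemma}[Hyperplane lemma]\label{lem:site}
Let $r-k\ge C$ and $\eta=\eps\sum_{a=1}^k(r-a)^{-1}$. If $\widetilde L$ is $\eps$-regular, then $u=\E[\widetilde L\mid v]$ satisfies $\E u^{-\beta}\le e^{C\eta^2}$ for $\beta=e^{-1-C\eta}$. Here $C$ is universal.
\end{lemma}

In our case $\eta\le\eps\log(1+\frac{k}{r-k-1})\le4\eps\ell\le4\Gamma$, so $\beta\ge c$. Put $\widetilde u_j=\int\widetilde L_j\,dQ_v$. Under $\P$, the vector $v$ is independent of $(A,T)$. Lemma~\ref{lem:site}, with the inequalities of Jensen and Markov, therefore gives
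\[
\E[-\log\widetilde u_j]\le C\eta^2\qquad\text{and}\qquad\P(\widetilde u_j<\omega)\le C\omega^{c}\quad(0<\omega<1).
\]
Let $\mathcal H$ be the event that $\widetilde u_j\ge\omega$ and $|u_j-\widetilde u_j|\le\omega^2$ for all $j$. By Lemma~\ref{lem:truncate}, $\P(\mathcal H^c)\le m(C\omega^c+4k\delta/\omega^2)$. Take $\omega$ to be a sufficiently large negative power of $nd$, and then take the exponent in the assumption on $\delta$ large enough. This makes $\P(\mathcal H^c)\le1/(100m^2)$ and $m\omega\le1/10$.

Let $S=-\sum_j\log u_j$. On $\mathcal H$ we have $-\log u_j\le-\log\widetilde u_j+2\omega$. Since $\log u\le\sqrt u$ and $\E\widetilde u_j=1$, we also have $\E[1_{\mathcal H^c}\log\widetilde u_j]\le\P(\mathcal H^c)^{1/2}$. Thus
\[
\E[1_{\mathcal H}S]\le Cm\eta^2+m\,\P(\mathcal H^c)^{1/2}+2m\omega\le Cm\eta^2+1 .
\]
The negative part of $S$ has mean at most $\E e^{-S}\le1$. By Markov's inequality, $S\le10(Cm\eta^2+2)$ with $\P$-probability at least $0.89$. Therefore
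\[
\mathbb Q(\mathcal E)\ge\E[1_{\mathcal E}e^{-S}]\ge0.39\,e^{-10(Cm\eta^2+2)} .
\]
Comparing with~\eqref{eq:smallball} gives $m\eta^2\ge ch\log(e\kappa/d^2)$, which is the theorem.
\end{proof}

\section{Proofs for the accuracy analysis}\label{sec:acc-proofs}

A chain makes about $d$ adaptive calls on the same records, and generic bounds for adaptive data analysis would lose a polynomial factor. We first replace the semidefinite programs with exact residuals. We then show that each call depends on Gaussian variables that no earlier call has touched.

\subsection{Reduction to ideal scores}

The \emph{ideal} version of a chain replaces every $V_h(w)$ by $\norm{Pw}^2$.

\begin{lemma}\label{lem:ideal}
On Gaussian data, with shared auxiliary randomness, it is likely that a chain and its ideal version have the same transcript.
\end{lemma}

\begin{proof}
It suffices to show that $P$ is feasible for $V_{3H}(w)$ for every pair $(U,w)$ that arises in the ideal chain. The ideal chain depends on a block only through the inner products among its features. Apply to the data of each block an independent Haar orthogonal matrix $O\in\R^{b\times b}$ that fixes $\one$. This changes neither the law of the data nor the ideal transcript. We may therefore assume that $P=OP_0O^T$ and $w=Ow_0$, with $(P_0,w_0)$ independent of $O$. Almost surely $P_0$ has rank $\nu$ or $\nu+1$.

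Let $u$ be $e_i$ or $e_i\pm e_{i'}$. Its component along $\one$ has norm at most $2/\sqrt b$, and $O^T$ sends the rest to a uniformly random direction in $\one^\perp$. By concentration on the sphere, it is likely that
\[
\Big|\norm{Pu}-\norm{u}\sqrt{\nu/b}\Big|\le C\sqrt{\Lambda/b}
\qquad\text{and}\qquad
|\langle e_i,Pw\rangle|\le C\sqrt{\Lambda/b}\,\norm{Pw}.
\]
By polarization, all cosines among $Pe_1,\dots,Pe_b,Pw$ are then at most $C\sqrt{\Lambda/\nu}\le1/(3H)$ in absolute value.
\end{proof}

For the rest of this section all chains are ideal.

\subsection{Accuracy of one call}

\begin{lemma}\label{lem:solve}
Consider a call to $\solve$, and condition on a $\sigma$-field that is independent of its auxiliary randomness. Suppose that for each block there are orthonormal coordinates in which
\[
Pa=(A,0),\qquad P(y-\theta a)=(N,W).
\]
Here $\theta$ is fixed and common to the blocks, the numbers $A,W>0$ are fixed and may vary with the block, and the variables $N$ are independent $\normal(0,\sigma_0^2)$. Suppose that for some $s$ and some $\sigma\ge\sigma_0$, every block has
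\[
A\ge s\sqrt\nu/\Lambda\qquad\text{and}\qquad W\le\sigma\Lambda\sqrt\nu .
\]
Suppose also that $|\theta|\le e^\Lambda$ and $A,W,s,\sigma\in[e^{-\Lambda/2},e^{\Lambda/2}]$. Then it is likely that the output satisfies
\[
|\widehat\theta-\theta|\le\frac{2\alpha\sigma}{\Lambda s\sqrt\nu}.
\]
Moreover, the law of $\widehat\theta-\theta$ is within total variation distance $e^{-\Lambda}$ of a symmetric law.
\end{lemma}

\begin{proof}
At a midpoint $u$, put $x=(\theta-u)A+N$. The two residual sums of squares compared in~\eqref{eq:score} are $(A\pm\lambda x)^2+\lambda^2W^2$. For fixed $A$, $W$ and dither, the score is thus an odd function of $x$. Its average over the dither is
\[
\phi(x)=\operatorname{sign}(x)\min\{1,H\Delta/3\},\qquad
\Delta=\max_{\lambda\in\mathcal L}\Big|\log\frac{(A+\lambda x)^2+\lambda^2W^2}{(A-\lambda x)^2+\lambda^2W^2}\Big| .
\]
If $0\le x\le e^{3\Lambda}A$, some $\lambda\in\mathcal L$ is within a factor $\sqrt2$ of $A/\sqrt{x^2+W^2}$. This choice gives $\Delta\ge x/\sqrt{x^2+W^2}$. Since $H\ge\max\{5,\sqrt\nu/(2\Lambda)\}$, on this range
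\[
\phi(x)\ge\min\Big\{1,\frac{Hx}{5W}\Big\}\ge\phi_0(x),\qquad\text{where }\phi_0(x)=\clip_{[-1,1]}\Big(\frac{x}{10\Lambda^2\sigma}\Big).
\]

Put $\tau=\alpha\sigma/(\Lambda s\sqrt\nu)$, and suppose that $\tau\le\theta-u\le e^{2\Lambda}$. Then $x$ is Gaussian with mean at least $\alpha\sigma/\Lambda^2$, so its density at a positive point exceeds its density at the opposite point. Also $|x|\le e^{3\Lambda}A$ except with probability $e^{-\Lambda}$. Hence $\E\phi(x)\ge\E\phi_0(x)-e^{-\Lambda}$. As a function of the mean of $x$, the quantity $\E\phi_0(x)$ vanishes at zero, increases, and has slope at least $1/(20\Lambda^2\sigma)$ on $[0,\sigma]$. Since $\alpha\ge n^{-1/2}$, it follows that
\[
\E\phi(x)\ge\alpha/(40\Lambda^4).
\]
The opposite bound holds when $\tau\le u-\theta\le e^{2\Lambda}$.

It is likely that the initial interval contains $\theta$. Condition on this interval, and attach independent dithers and noise to each of the at most $2^{\lceil8\Lambda\rceil}$ possible midpoints. At each midpoint, the published total divided by $M$ is an average of $M$ independent variables in $[-1,1]$ plus $\normal(0,\alpha^2/\Lambda^{10})$ noise. By~\eqref{eq:M}, Hoeffding's inequality and a union bound, it is likely that all these values are within $C\alpha/\Lambda^{9/2}$ of their means. The bisection then decides correctly whenever $|u-\theta|\ge\tau$, so its interval always meets $[\theta-\tau,\theta+\tau]$. The final length is at most $e^{-3\Lambda}\le\tau$, which proves the first claim.

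For the second claim, $\theta-o$ is within total variation distance $e^{-\Lambda}$ of being uniform on $[0,e^{2\Lambda}]$. Suppose it is exactly uniform. Reflecting the interval about $\theta$, and negating every $N$ and all the noise, then preserves the joint law and negates $\widehat\theta-\theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:forward}}

Within a block, regard $G_1,\dots,G_d$ as independent standard Gaussian vectors in $\R^b$. Let $P_l$ project onto the orthogonal complement of
\[
\spn\{Z_i-z_i\one:i\le l\}=\spn\{G_i-\zeta_i\one:i\le l\},
\]
and put $A_l=\norm{P_l\one}$, so that $A_0^2=b=\nu_0$. The target of call $l$ is $\theta=\mu_l+\sum_{i<l}L_{li}\zeta_i$. Indeed,
\[
P_{l-1}(Z_l-\theta\one)=s_lP_{l-1}G_l\qquad\text{and}\qquad\zeta_l=(z_l-\theta)/s_l .
\]
The earlier calls do not involve $G_l$. So in coordinates where $P_{l-1}\one=(A_{l-1},0)$, we have $P_{l-1}G_l=(N_l,\chi_l)$, where $N_l\sim\normal(0,1)$ and $\chi_l^2\sim\chi^2_{\nu_l}$ are independent of each other and of the past.

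We need a lower bound on $A_l$ that holds although $\zeta_l$ depends on the data. Projecting off $(N_l-\zeta_lA_{l-1},\chi_l)$ gives
\begin{equation}\label{eq:recursion}
A_l^{-2}=A_{l-1}^{-2}+\frac{(N_l/A_{l-1}-\zeta_l)^2}{\chi_l^2}
\le A_{l-1}^{-2}\Big(1+\frac{N_l^2}{\chi_l^2}\Big)^{1+1/\Lambda}+(1+\Lambda)\frac{\zeta_l^2}{\chi_l^2},
\end{equation}
by the inequalities of Young and Bernoulli. The variables $(1+N_l^2/\chi_l^2)^{-1}$ are independent with laws $\mathrm{Beta}(\nu_l/2,1/2)$. Their product over the indices $i+1,\dots,l$ therefore has law $\mathrm{Beta}(\nu_l/2,(\nu_i-\nu_l)/2)$. As $\nu_l\ge\Lambda^3$, it is likely that every such product is at least $\nu_l/(4\nu_i)$, and that every $\chi_l^2$ lies in $[\nu_l/2,2\nu_l]$. Unrolling~\eqref{eq:recursion} and using $(4b)^{1/\Lambda}\le e$, we get
\[
A_l^{-2}\le\frac{C}{\nu_l}\big(1+\Lambda\norm{\zeta_{\le l}}^2\big).
\]

As long as $\norm{\zeta_{<l}}\le1$, we thus have $A_{l-1}\ge\sqrt{\nu_l}/\Lambda$ and $|\theta|\le2$. Condition on the past and on the variables $\chi_l$, and apply Lemma~\ref{lem:solve} with $s=1$ and $\sigma=\sigma_0=s_l$. It gives $|\zeta_l|\le2\alpha/(\Lambda\sqrt{\nu_l})$. By induction and~\eqref{eq:M}, it is likely that $\norm{\zeta_{\le q}}^2\le4\alpha^2(1+\log d)/\Lambda^2\le\alpha^2/16$. \qed

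\subsection{Proof of Lemma~\ref{lem:backward}}

We may assume $q\ge1$. Consider one coordinate $y$ of $Y$. Up to a constant, $y=\langle f,G_{\le q}\rangle+\tau G_*$, where $G_*$ is standard normal and independent of $G_{\le q}$, $\norm{f}\le1$, and $1/(2\kappa)\le\tau^2\le1$. Because $L$ is triangular, the response in call $l$ has the form
\[
\theta_ls_lG_l+\sum_{l<i\le q}E_iG_i+\tau G_*\pmod{\spn\{\one,G_1,\dots,G_{l-1}\}},
\]
where $\theta_l$ is determined by $\widehat\theta_{>l}$, and $E_i=s_i(\theta_i-\widehat\theta_i)$. The vector $(E_1,\dots,E_q)$ is the row of $E$ that corresponds to $y$.

In each block, let $R$ be the triangular factor in the Gram--Schmidt decomposition of $(\one,G_1,\dots,G_q,G_*)$. By the Bartlett decomposition~\cite[Ch.~3]{Muirhead}, its entries are independent. They are standard normal above the diagonal, with $R_{ll}^2\sim\chi^2_{\nu_l}$ and $R_{**}^2\sim\chi^2_{\nu_q-1}$. Call $l$ has the form in Lemma~\ref{lem:solve}, with $\theta=\theta_l$ and
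\[
A=s_lR_{ll},\qquad N=N_l:=\sum_{l<i\le q}E_iR_{li}+\tau R_{l*},\qquad
W^2=\tau^2R_{**}^2+\sum_{l<i\le q}(N_i+E_iR_{ii})^2 .
\]
The calls before call $l$ thus depend only on the rows of $R$ below row $l$. Given those rows, the past transcript and $R_{ll}$, the variables $N_l$ are independent across blocks, with law $\normal(0,\tau^2+\sum_{i>l}E_i^2)$.

Put $\tau_l=2\sqrt2/(\Lambda\sqrt{\nu_l})$, and suppose that $|E_i|\le\tau_i$ for all $i>l$. Then the variance of $N_l$ is at most $2$. It is likely that $R_{ii}^2\in[\nu_i/2,2\nu_i]$ for $i\ge l$, that $|N_i|\le C\sqrt\Lambda$ for $i>l$, and hence that $\tau^2\le W^2\le C\Lambda\nu_l$. To bound $\theta_l$, complete $\widehat\theta_{>l}$ with the exact targets of the remaining calls. The resulting vector $\vartheta$ has $\vartheta_l=\theta_l$ and $\norm{L_{\le q,\le q}^T\vartheta-f}\le1$, so $|\theta_l|\le2\sqrt\kappa$. Lemma~\ref{lem:solve} now applies with $\alpha=1$, $s=s_l$ and $\sigma=\sqrt2$. By induction, it is likely that $|E_l|\le\tau_l$ for every $l$.

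These entrywise bounds alone would lose a factor $\sqrt p$ in the operator norm, so we use symmetry as well. List the entries of $E$ in the order in which they are produced, one row after another. Replace an entry in column $l$ by zero if the hypotheses of Lemma~\ref{lem:solve} fail at its call, or if it exceeds $\tau_l$ in absolute value. It is likely that nothing is replaced. Different rows use independent data, so the symmetry statement in Lemma~\ref{lem:solve} bounds the conditional mean of each new entry, given the earlier ones, by $2e^{-\Lambda}\tau_l$. Subtract these means and apply the matrix Azuma inequality~\cite[Thm.~7.1]{Tropp} to the symmetric dilation. By~\eqref{eq:p} and~\eqref{eq:M}, it is likely that
\[
\opnorm{E}\le C\sqrt\Lambda\,\max\Big\{\sum_l\tau_l^2,\ p\max_l\tau_l^2\Big\}^{1/2}+2de^{-\Lambda}
\le C\sqrt{\frac{1+\log d}{\Lambda}}\le\frac1{10}.\qquad\qed
\]

\section{Proofs for the lower bound}\label{sec:lower-proofs}

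\subsection{Proof of Lemma~\ref{lem:truncate}}

Fix $A$ and $j$. Let $M_a=\E[L_j\mid x_{\le a}]$, with $T$ held fixed, and let $R_a=M_a/M_{a-1}$, with $R_a=1$ if $M_{a-1}=0$. By~\eqref{eq:product}, $M_a$ is the ratio between the density of $T$ when the first $a$ vectors of site $j$ equal $x_{\le a}$ and the unconditional density of $T$. Privacy, averaged over the other records, shows that the laws of $T$ given $x_{\le a}$ and given $x_{<a}$ are within a factor $e^\eps$ and an additive $\delta$ of each other. With $\clip$ denoting projection onto $[e^{-\eps},e^\eps]$, this implies
\[
\E\big[M_{a-1}\,|R_a-\clip R_a|\big]\le2\delta .
\]

Let $\widetilde R_a=\clip(R_a+s)$, where $s=s(T,x_{<a})$ is chosen by continuity so that the average of $\widetilde R_a$ over $x_a$ is one. The difference $\widetilde R_a-\clip R_a$ has constant sign in $x_a$, and has the same average as $R_a-\clip R_a$. Hence $\E[M_{a-1}|R_a-\widetilde R_a|]\le4\delta$. Put $\widetilde L_j=\prod_a\widetilde R_a$. The lemma follows from
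\[
L_j-\widetilde L_j=\sum_{a=1}^kM_{a-1}(R_a-\widetilde R_a)\prod_{a'>a}\widetilde R_{a'},
\]
because the last product has conditional mean one. \qed

\subsection{Proof of Lemma~\ref{lem:site}}

We start from the effect of one record. The next lemma is a version of the hyperplane sampling estimate of Klartag and Regev~\cite{KR}, and we prove it in Appendix~\ref{app:radon}. What matters is that the scale is $1/N$, whereas ordinary concentration of measure would suggest $1/\sqrt N$.

\begin{lemma}\label{lem:radon}
Let $N\ge3$ and $x\sim\normal(\mu_0,I_N)$ with $\norm{\mu_0}\le2$. Let $v$ be a uniform unit vector orthogonal to $x$. If $|\phi|\le1$ and $\E\phi(x)=0$, then $\P(|\E[\phi(x)\mid v]|>t)\le Ce^{-cNt}$ for all $t>0$.
\end{lemma}

Write $\widetilde L=\prod_aR_a$. Let $\E_a$ denote expectation after tilting the law of $(x_1,\dots,x_k,v)$ by $R_1\cdots R_a$, and let $u_a=\E_0[R_1\cdots R_a\mid v]$. Then $u_0=1$, $u_k=u$, and
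\[
u_a/u_{a-1}=\E_{a-1}[R_a\mid v].
\]

Under $\E_{a-1}$, the vectors $x_a,\dots,x_k$ are independent Gaussians with their original law. Let $\mathcal F$ be generated by $x_{<a}$ and $\sum_{a'>a}x_{a'}$, and let $V$ be the orthogonal complement of these vectors. Its dimension is at least $r-a$. As in Section~\ref{sec:lower}, the vectors $x_{>a}$ span the same space as their sum together with independent centered isotropic Gaussians. So given $\mathcal F$ and $x_a$, the vector $v$ is uniform on the unit sphere of $V\cap x_a^\perp$.

Given $\mathcal F$, the component of $x_a$ in $V^\perp$ is independent of $v$ and of the component in $V$, so we may average it out. Apply Lemma~\ref{lem:radon} in $V$ to $(R_a-1)/(2\eps)$. It shows that $\Xi=\E_{a-1}[R_a-1\mid\mathcal F,v]$ has mean zero and satisfies
\[
\P_{a-1}(|\Xi|>t)\le Ce^{-ct/\eta_a},\qquad\text{where }\eta_a=\eps/(r-a).
\]
Since $1+\Xi\ge1/e$, Taylor's theorem gives $(1+\Xi)^{-\lambda}\le1-\lambda\Xi+C\lambda^2\Xi^2e^{2\lambda|\Xi|}$ for $\lambda\ge1$. By Jensen's inequality, there is therefore a universal $c_2>0$ such that
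\begin{equation}\label{eq:renyi}
\E_{a-1}(u_a/u_{a-1})^{-\lambda}\le\E_{a-1}(1+\Xi)^{-\lambda}\le e^{C\lambda^2\eta_a^2}\qquad\text{for }1\le\lambda\le c_2/\eta_a .
\end{equation}

Take $\lambda_a=\min\{\eta,c_2\}/\eta_a$. This is at least one, because $\eta=\sum_a\eta_a$ and $r-k$ is large. H\"older's inequality and~\eqref{eq:renyi} show that every nonnegative function $\varphi$ of $v$ satisfies
\[
\E_{a-1}\varphi\le e^{C\lambda_a\eta_a^2}\,\big(\E_a\varphi^{1+1/\lambda_a}\big)^{1/(1+1/\lambda_a)} .
\]
We chain these inequalities for $a=1,\dots,k$. We have $\sum_a\lambda_a\eta_a^2\le\eta^2$ and $\prod_a(1+1/\lambda_a)\le e^{1+\eta/c_2}\le1/\beta$. Hence $\E_0\varphi\le e^{C\eta^2}(\E_k\varphi^{1/\beta})^\beta$. For $\varphi=u^{-\beta}$, the last expectation is $\E_ku^{-1}=1$. \qed

\section{Discussion}

Estimating a mean privately without estimating its covariance requires about $d$ records in one place. Beyond logarithmic factors it requires no more than that, even when $\eps$ is so small that no site could produce an estimate alone. Each record missing from the sites costs as much as one private regression.

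Several gaps remain. For constant $\eps$ and $d-k=o(d)$, the H\"older exponent in Lemma~\ref{lem:site} deteriorates, and we have not shown that the last term of~\eqref{eq:main} is necessary. We have not determined the rate for $\kappa<d^2$, or the largest $\delta$ for which the lower bound holds. The accuracy proof uses the rotational invariance of Gaussian samples, whereas the central estimators~\cite{DHK,BHS} cover sub-Gaussian data. Finally, the logarithmic factors and the semidefinite programs put $\fedmean$ far from practical use.

\appendix

\section{Proofs of standard estimates}

\subsection{Proof of Lemma~\ref{lem:radon}}\label{app:radon}

Let $\mathsf s$ be the uniform measure on the sphere in $\R^N$, and let $\mathcal RF(v)$ be the average of $F$ over the unit sphere of $v^\perp$. We first show that if $\int F\,d\mathsf s=0$ and $\norm{F}_{L^2}\le1$, then
\begin{equation}\label{eq:radon}
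\mathsf s(|\mathcal RF|>t)\le e^{1-Nt/100}\qquad\text{for }0<t\le1 .
\end{equation}
The operator $\mathcal R$ annihilates spherical harmonics of odd degree. It multiplies those of degree $2i$ by $(-1)^i\lambda_i$, where $\lambda_i=\prod_{a=1}^i\frac{2a-1}{N+2a-3}$ is decreasing in $i$ and at most $(2i/N)^i$; see~\cite{KR}. Let $F_i$ be the component of $F$ of degree $2i$. Gaussian hypercontractivity, applied to its homogeneous extension, gives $\norm{F_i}_{L^\gamma}\le\gamma^i$ for $\gamma\ge2$.

Put $I=\lfloor Nt/100\rfloor$; we may assume $I\ge1$. For $1\le i\le I$, take $\gamma=2I/i$. Then $\norm{\mathcal RF_i}_{L^\gamma}\le(4I/N)^i\le t\,25^{-i}$, so $\mathsf s(|\mathcal RF_i|>t\,4^{-i})\le(4/25)^{2I}$. The sum of the terms with $i>I$ has $L^2$ norm at most $\lambda_I\le t\,50^{-I}$, so it exceeds $t/2$ on a set of measure at most $4\cdot50^{-2I}$. The total is at most $(I+4)(4/25)^{2I}\le e^{-I}$, which proves~\eqref{eq:radon}.

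Now let $\rho$ be the density of $x/\norm{x}$ with respect to $\mathsf s$. It is the conditional expectation of $\exp(\langle\mu_0,g\rangle-\norm{\mu_0}^2/2)$ given the direction of a standard Gaussian $g$. Hence $\norm{\rho}_{L^2}\le e^2$, and pairing antipodal points gives $\mathcal R\rho\ge e^{-2}$. Put $F(\omega)=\rho(\omega)\,\E[\phi(x)\mid x/\norm{x}=\omega]$. Then $v$ has density $\mathcal R\rho$, and $\E[\phi(x)\mid v]=\mathcal RF/\mathcal R\rho$. By Cauchy--Schwarz, the probability in the lemma is at most $e^2\,\mathsf s(|\mathcal RF|>e^{-2}t)^{1/2}$. For $t\le1$, apply~\eqref{eq:radon} to $e^{-2}F$. For $t>1$ the probability is zero. \qed

\subsection{Proof of Proposition~\ref{prop:known}}\label{app:known}

Let $\Sigma=I$ and $\mu\sim\normal(0,s^2I)$ with $s^2=25\alpha^2/d$. For large $d$, the protocol succeeds with probability at least $1/2$. An estimate independent of $\mu$ succeeds with probability at most $(e/25)^{d/2}$. Fano's inequality thus bounds the mutual information: $I(\mu;T)\ge d/2$.

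The gradient in $\mu$ of the log-likelihood of $T$ is $S=\sum_jS_j$, where $S_j=\sum_{a\le k}\E[Z_a^{(j)}-\mu\mid T,\mu]$ and $Z_a^{(j)}$ is record $a$ of site $j$. The Gaussian logarithmic Sobolev inequality gives $I(\mu;T)\le\frac{s^2}2\E\norm{S}^2$. Hence $\E\norm{S}^2\ge d^2/(25\alpha^2)$. Since $\E\norm{S}^2\le nd$, the first claim follows.

By~\eqref{eq:product}, the data of different sites are independent given $(T,\mu)$, as well as given $\mu$. So the $S_j$ are uncorrelated. Fix one record, and let $R(z)$ be the likelihood ratio of $T$ when that record equals $z$. Its term in $S_j$ is $\E_z[(z-\mu)R(z)]$, where $z\sim\normal(\mu,I)$. With $\clip$ as in Section~\ref{sec:lower-proofs}, we have $\norm{\E_z[(z-\mu)\clip R]}\le2\eps$. Privacy gives $\E_T|R-\clip R|\le2\delta$ for every $z$, and $\E_z|R-\clip R|\le2$ always. By Cauchy--Schwarz,
\[
\E_T\norm{\E_z[(z-\mu)(R-\clip R)]}^2\le4d\delta .
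\]
Thus $\E\norm{S}^2\le8mk^2(\eps^2+d\delta)\le8mk^2\eps^2+8$, which gives the second claim. \qed

\begin{thebibliography}{99}\small

\bibitem{AD} H.~Asi and J.~Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. \emph{NeurIPS}, 2020.

\bibitem{BCO} L.~Barnes, W.-N.~Chen and A.~\"Ozg\"ur. Fisher information under local differential privacy. \emph{IEEE Journal on Selected Areas in Information Theory}, 2020.

\bibitem{BDKU} S.~Biswas, Y.~Dong, G.~Kamath and J.~Ullman. CoinPress: practical private mean and covariance estimation. \emph{NeurIPS}, 2020.

\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.

\bibitem{BGSUZ} G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman and L.~Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. \emph{NeurIPS}, 2021.

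\bibitem{ISSP} G.~Brown, J.~Hayase, S.~Hopkins, W.~Kong, X.~Liu, S.~Oh, J.~Perdomo and A.~Smith. Insufficient statistics perturbation: stable estimators for private least squares. \emph{COLT}, 2024.

\bibitem{BHS} G.~Brown, S.~Hopkins and A.~Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. \emph{COLT}, 2023.

\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

\bibitem{CCV} T.~Cai, A.~Chakraborty and L.~Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.

\bibitem{CLRS} F.~Chen, J.~Li, A.~Rakhlin and D.~Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115, 2025.

\bibitem{DHK} J.~Duchi, S.~Haque and R.~Kuditipudi. A fast algorithm for adaptive private mean estimation. arXiv:2301.07078, 2023.

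\bibitem{DJW} J.~Duchi, M.~Jordan and M.~Wainwright. Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203, 2013.

\bibitem{DR} J.~Duchi and R.~Rogers. Lower bounds for locally private estimation via communication complexity. \emph{COLT}, 2019.

\bibitem{FDY} J.~Fang, W.~Dong and K.~Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. \emph{CCS}, 2022.

\bibitem{GLSUZ} R.~Gaucher, E.~Linder, A.~Smith, J.~Ullman and L.~Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

\bibitem{HKMN} S.~Hopkins, G.~Kamath, M.~Majid and S.~Narayanan. Robustness implies privacy in statistical estimation. \emph{STOC}, 2023.

\bibitem{KLSU} G.~Kamath, J.~Li, V.~Singhal and J.~Ullman. Privately learning high-dimensional distributions. \emph{COLT}, 2019.

\bibitem{KR} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.

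\bibitem{KMV} P.~Kothari, P.~Manurangsi and A.~Velingker. Private robust estimation by stabilizing convex relaxations. \emph{COLT}, 2022.

\bibitem{LTFY} M.~Li, Y.~Tian, Y.~Feng and Y.~Yu. Federated transfer learning with differential privacy. arXiv:2403.11343, 2024.

\bibitem{LR} A.~Lowy and M.~Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. \emph{ICLR}, 2023.

\bibitem{Mironov} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.

\bibitem{Muirhead} R.~Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{OAI} OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

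\end{thebibliography}

\end{document}
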